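\documentclass[11pt]{article}
\usepackage[left=1.25in, right=1.25in, top=1in, bottom=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate, natbib}
\usepackage[utf8]{inputenc}
\usepackage[title]{appendix}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
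\newcommand{\thh}{\hat{\theta}}
\newcommand{\tbb}{\bar{\theta}}
\newcommand{\ghh}{\hat{\gamma}}
\newcommand{\ahh}{\hat{\alpha}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\bar{\sigma}}
\newcommand{\Ds}{\Delta_{\mathrm{split}}}
\newcommand{\Dr}{\Delta_{\mathrm{reuse}}}

\title{\scshape The Cost of Reusing the Sample in DML \\ with Least-Squares Learners and Noisy Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\abstractname}{\vspace{-1em}}
\maketitle

\begin{abstract}
\textsc{Abstract} \quad When the same $n$ observations are used to choose a regression and to compute a debiased machine learning (DML) estimator, entropy-based guarantees pay a term $R\sqrt{k}$, where $R$ is the root mean square error of the regression and $k$ is the entropy of its class. This paper determines how far that term can be improved when the choice is made by penalized least squares over a class of any shape. We consider many bounded linear functionals of one regression, with Riesz representers estimated without the outcomes. The noise has conditional variance bounded away from zero and infinity, and a conditional density within constant factors of a log-concave one. If the fit has sup-norm error $S \le 1$ and its class has sup-norm entropy $k \le nR^2/S^2$, reusing the sample costs at most a constant times $S(R\sqrt{k} + k/\sqrt{n})$ in expectation. A randomized experiment with Gaussian noise attains this order throughout the range. When $R$ and $S$ are of order $\sqrt{k/n}$, the worst-case cost vanishes exactly when $k = o(n^{2/3})$, whereas the entropy bound needs $k = o(n^{1/2})$. The proof rests on an inequality showing that deleting an observation barely changes the distribution of a least-squares choice.
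\end{abstract}

\section{Introduction}
Debiased machine learning combines flexible estimates of nuisance functions with a score that is insensitive to their errors \citep{dml}. If those functions are fitted on the observations that are later averaged, the result can suffer from overfitting bias. Sample splitting removes this bias. The usual alternative is to bound it by the supremum of an empirical process over all functions that the learner could return \citep{bcfh, bccw}.

\citet{qm} follows the second route to obtain finite-sample guarantees for joint inference on many parameters. His bound also applies to what he calls ``dirty'' sample splitting: $r$ learners are trained outside a fold, and the fold itself is used to pick one. Let $R$ be the root mean square error (RMSE) of the fitted regression, $S$ its sup-norm error, and $k$ the entropy of the class, so that $k = \log r$ for a finite library. On the scale of the $t$-statistic, this argument charges
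\begin{equation}\label{eq:old}
R\sqrt{k} + \frac{Sk}{\sqrt n}
\end{equation}
for the choice of the regression. A learner of complexity $k$ typically has $R \gtrsim \sqrt{k/n}$, so \eqref{eq:old} requires $k = o(\sqrt n)$. This remains so even in a randomized experiment, where the other nuisance function is known.

The supremum treats the learner as an adversary, but regressions are usually chosen by least squares. We ask how much of \eqref{eq:old} is real in that case. Section \ref{sec:upper} studies $p$ bounded linear functionals of a single regression, with Riesz representers that are estimated from the regressors alone. We assume that the noise has conditional standard deviation of order $\sigma$ and a conditional density within constant factors of a log-concave density. For sup-norm entropy $1 \le k \le nR^2/S^2$, we show that \eqref{eq:old} can be replaced, in expectation, by
\begin{equation}\label{eq:new}
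\min\Big\{1, \frac{S}{\sigma}\Big\} R\sqrt{k} + \frac{Sk}{\sqrt n}.
\end{equation}
The estimator is unchanged, and neither the class nor the penalty needs to be convex. If $\sigma \asymp 1$ and $R \asymp S \asymp \sqrt{k/n}$, then \eqref{eq:old} is of order $\sqrt n R^2$ and \eqref{eq:new} is of order $\sqrt n R^3$. The rate needed to neglect overfitting falls from $n^{-1/4}$ to $n^{-1/6}$.

Section \ref{sec:lower} shows that no further improvement is possible for this estimator. For all values of $n$, $k$, $R$, $S$ and $\sigma$ in the same range, we construct a library whose least-squares choice gives DML a bias of order \eqref{eq:new}. Under growth conditions on $p$, the two results give a necessary and sufficient condition for the Gaussian approximation of the sup-$t$-statistic in that experiment.

The gain has a simple source. The term responsible for $R\sqrt k$ involves the regressors but not the outcomes, while a least-squares choice among accurate candidates is driven mostly by the outcome noise. To quantify this, we prove that deleting one observation changes the law of the choice, given the regressors, by about $k/n + (R/\sigma)\sqrt{k/n}$ in total variation on average (Proposition \ref{prop:stab}, for $S/\sigma$ below a constant).

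The closest earlier result is Theorem 2.3 of \citet{qm}, together with his Remark 2.6. It extends the sample-splitting guarantees of \citet{cns}, and it needs neither least squares nor our noise and sup-norm conditions. \citet{cc} take the entropy approach to clustered data. \citet{csa} replace entropy by the requirement that changing one observation moves the fit by $o(n^{-1/2})$. We impose no such requirement, which even a linear projection on $k \gg \sqrt n$ regressors violates at the changed point. For linear fits, closed forms allow finer analyses: see \citet{nr}, and \citet{ld}, who reach about $n^{2/3}$ regressors with a bias correction. \citet{gu} improve on DML for general least-squares classes when the representer is hard to estimate. They change the estimator and split the sample, and their rate retains a term of order $k/n$.

Several tools come from other work. Bounding selection bias by distributional stability follows \citet{bassily} and \citet{raginsky}. The use of mutual information follows \citet{rz} and, observation by observation, \citet{bu}. Those information bounds pay the square root of the information in each observation. The new step here uses the convexity of least-squares decision regions to avoid that square root in the leading term.

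\paragraph{Notation} We write $\En$ for the sample average, $\Vert \cdot \Vert_{P,2}$ for the $L^2(P)$ norm and $\Vert \cdot \Vert_\infty$ for the sup norm. The total variation distance between the laws of $J$ and $J'$ is $\TV(J,J')$, and $I(\cdot\,;\cdot \mid \cdot)$ is conditional mutual information. The standard normal distribution function is $\Phi$, and $L_p = \log(2p)$. The positive constants $c$ and $C$ may change between lines. They depend only on the quantities $\bar Q$, $\bar\alpha$ and $\lambda$ below, and they are absolute in Section \ref{sec:lower}. Estimators are assumed to be measurable.

\section{Many Functionals of a Least-Squares Fit}\label{sec:upper}
Let $\{(Y_i,W_i)\}_{i=1}^n$ be i.i.d.\ with law $P$, where $Y$ is scalar. Put $\gamma_0(w) = \E[Y \mid W=w]$ and $\eps = Y - \gamma_0(W)$. The targets are
\[ \theta_{0j} = \E[m_j(W,\gamma_0)], \quad j = 1, \ldots, p. \]
Let $\Gamma \subset L^2(P)$ be a linear space that contains $\gamma_0$. Given a non-random class $\G \subset \Gamma$ and a non-random penalty $\pen : \G \to [0,\infty)$, the fitted regression is any
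\begin{equation}\label{eq:ls}
\ghh \in \arg\min_{\gamma \in \G} \Big\{ \sum_{i=1}^n (Y_i - \gamma(W_i))^2 + \pen(\gamma) \Big\}.
\end{equation}

\begin{assumption}[Bounded linear functionals]\label{ass:m}
Each $m_j(w,\cdot)$ is linear on $\Gamma$, and it has a Riesz representer $\alpha_{0j}$ with $\Vert \alpha_{0j} \Vert_\infty \le \bar\alpha$. That is, $\E[m_j(W,g)] = \E[\alpha_{0j}(W)g(W)]$ for $g \in \Gamma$. Moreover, for $g\in\Gamma$,
\[ \Vert m_j(\cdot,g) \Vert_{P,2} \le \bar Q \Vert g \Vert_{P,2}, \qquad \Vert m_j(\cdot,g) \Vert_{\infty} \le \bar Q \Vert g \Vert_{\infty}. \]
\end{assumption}

\begin{example}[Many policies]
Let $W = (D,X)$, with $D$ a binary treatment whose propensity score is bounded away from $0$ and $1$. The value of a policy $x \mapsto d_j(x) \in \{0,1\}$ corresponds to $m_j(w,\gamma) = \gamma(d_j(x),x)$, as in Example 2.3 of \citet{qm}. Assumption \ref{ass:m} holds with constants free of $p$. It also holds for differences of policy values, such as the average treatment effect (ATE).
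\end{example}

Given estimates $\ahh_j$ of the representers, the DML estimator and its oracle version are
\[ \thh_j = \En[m_j(W,\ghh) + \ahh_j(W)(Y - \ghh(W))], \qquad \tbb_j = \En[m_j(W,\gamma_0) + \alpha_{0j}(W)\eps]. \]
The sample in these averages is the one used in \eqref{eq:ls}.

Call a density $f$ \emph{$\lambda$-log-concave} if $\lambda^{-1}\varphi \le f \le \lambda\varphi$ for some log-concave density $\varphi$. Gaussian, logistic, Laplace and exponential densities qualify with $\lambda = 1$. Any density on a bounded interval that is bounded above and away from zero there qualifies for some $\lambda$. No symmetry is involved.

\begin{assumption}[Noise]\label{ass:noise}
Given $W$, the error $\eps$ has a $\lambda$-log-concave density and a variance in $[\slo^2,\shi^2]$, where $\slo > 0$. The density may depend on $W$.
\end{assumption}

\begin{assumption}[Nuisance estimators]\label{ass:nuis}
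There are numbers $0 < R \le S$ and $1 \le k \le nR^2/S^2$, and a non-random subclass $\G_0 \subset \G$, such that:
\begin{enumerate}[(i)]
\item (Accuracy) Every $\gamma \in \G_0$ has $\Vert \gamma - \gamma_0 \Vert_{P,2} \le R$ and $\Vert \gamma - \gamma_0 \Vert_\infty \le S$.
\item (Entropy) The class $\G_0$ is covered by at most $e^k$ sup-norm balls with centers in $\G_0$ and radius $\eta = S\slo/(\shi n^3)$.
\item (Representers) The $\ahh_j$ depend on the sample only through $W_1,\ldots,W_n$, and $\Vert \ahh_j \Vert_\infty \le \bar\alpha$.
\end{enumerate}
\end{assumption}

For a number $R_\alpha \ge 0$, we denote the event on which both learners succeed by
\[ \Ev = \Big\{ \ghh \in \G_0, \ \max_{j \le p} \En[(\ahh_j(W) - \alpha_{0j}(W))^2] \le R_\alpha^2 \Big\}. \]

\begin{remark}[On the nuisance conditions]
Only the neighborhood $\G_0$ in which the fit lands is restricted, so $\G$ may contain poor candidates. If $\G_0$ has at most $(a_n/x)^{v_n}$ balls in a sup-norm cover of radius $xS$, then $k$ is of order $v_n\log(a_n n \shi/\slo)$. Part (iii) covers known propensity scores, clipped propensity estimates and clipped minimizers of the Riesz loss, and it places no limit on their entropy. Conditioning on weights that ignore the outcomes is a familiar device \citep[e.g.,][]{aiw}.
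\end{remark}

We first state the stability inequality. It concerns a fixed design, and $g_{\ell i}$ stands for the error of candidate $\ell$ at observation $i$.

\begin{proposition}[Stability of a least-squares choice]\label{prop:stab}
Let $\eps_1,\ldots,\eps_n$ be independent and centered, with $\lambda$-log-concave densities and variances at least $\slo^2$. Let $g_1,\ldots,g_r \in \RR^n$ satisfy $|g_{\ell i}| \le a\slo$, where $a = a(\lambda) \in (0,1]$ is the constant of Lemma \ref{lem:noise}. For real numbers $\pen_1,\ldots,\pen_r$, let $J$ be the smallest index that minimizes
\[ \sum_{i=1}^n (\eps_i - g_{\ell i})^2 + \pen_\ell, \]
and define $J_{-i}$ in the same way with the $i$-th summand deleted. Then
\[ \sum_{i=1}^n \TV(J,J_{-i}) \le C \bigg\{ \log r + \frac{\sqrt{\log r}}{\slo} \Big( \E \sum_{i=1}^n g_{Ji}^2 \Big)^{1/2} \bigg\}. \]
\end{proposition}
\begin{proof}
Appendix \ref{app:stab} contains the proof. The idea is easiest to see with Gaussian noise. Each event $\{J = \ell\}$ is convex, so $h_\ell(y) = \PP(J=\ell \mid \eps_i = y)$ is log-concave. Hence $h_\ell(0) \ge \sqrt{h_\ell(y)h_\ell(-y)}$, and
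\[ \sum_\ell \big(\E h_\ell(\eps_i) - h_\ell(0)\big)_+ \le \frac12 \E \sum_\ell \Big(\sqrt{h_\ell(\eps_i)} - \sqrt{h_\ell(-\eps_i)}\Big)^2. \]
This bounds a total variation distance by a \emph{squared} Hellinger distance, and the latter sum to at most $2\log r$ over $i$. Deleting an observation is not quite the same as setting its error to zero, and the difference produces the second term.
\end{proof}

The next theorem is the main upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:m}, \ref{ass:noise} and \ref{ass:nuis},
\[ \sqrt n \, \E\Big[ \max_{j \le p} |\thh_j - \tbb_j| \, \one_\Ev \Big] \le C (\Ds + \Dr), \]
where
\begin{align*}
\Ds &= \sqrt n R R_\alpha + (R + \shi R_\alpha)\sqrt{L_p} + \frac{(S + \shi)L_p}{\sqrt n}, \tag{A} \\
\Dr &= \min\Big\{1, \frac{S}{\slo}\Big\} R \sqrt k + \frac{Sk}{\sqrt n}. \tag{B}
\end{align*}
\end{theorem}
\begin{proof}
Appendix \ref{app:upper} contains the proof. Term (A) does not involve $k$, and it is what the standard argument gives when the regression comes from an independent sample. Term (B) comes from the average of $m_j(W_i,\ghh - \gamma_0) - \alpha_{0j}(W_i)(\ghh - \gamma_0)(W_i)$. Each summand is $O(S)$, and it would be centered if observation $i$ were left out of the fit. We multiply $S$ by the distance in Proposition \ref{prop:stab}, and use a soft maximum to treat all $j$ at once.
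\end{proof}

\begin{remark}[Dirty sample splitting]
Suppose that $r$ regressions are trained outside a fold, and that the one with the least squared error on the fold is selected. Given the other folds, the library is fixed. Theorem \ref{thm:upper} then applies to the fold with $k = \max\{1,\log r\}$ and $n$ equal to the fold size. Since it bounds an expectation, the bounds for different folds can be averaged regardless of their dependence.
\end{remark}

\begin{remark}[Discrete outcomes]
Binary outcomes violate Assumption \ref{ass:noise}, but randomizing the response, in the spirit of \citet{tt}, restores the result. Suppose only that $|\eps| \le b$. In \eqref{eq:ls}, and nowhere else, add independent Laplace variables of scale $b$ to the outcomes. The new errors have a density within a factor $e$ of the Laplace density, and a variance in $[2b^2,3b^2]$. The original errors enter the proof only through the bound on $B_{j}$, where boundedness suffices. So the theorem holds with $\lambda = e$, $\slo^2 = 2b^2$ and $\shi^2 = 3b^2$.
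\end{remark}

\begin{example}[Regression trees without sample splitting]
Let $X \in [0,1]^q$ have a density bounded away from zero, and assume overlap and Assumption \ref{ass:noise} with fixed constants. Let $\gamma_0(d,\cdot)$ be $s$-H\"older, with $s \le 1$. In each treatment arm, cut the cube into $M \asymp n^{q/(2s+q)}$ dyadic cells. Let $\G$ consist of the functions that are constant on cells. Let $\pen(\gamma)$ be a multiple of $\log n$ times the least number of leaves in a dyadic tree that represents $\gamma$.

Resetting one cell to its sample mean adds $O(\log n)$ leaves. Hence, in a cell with $N$ observations, $\ghh$ is within $O(\log n/\sqrt N)$ of that mean. By Bernstein's inequality, with probability tending to one all cells have $N \gtrsim n/M$, and all cell means are within $O(M^{-s/q} + \sqrt{M\log n/n})$ of $\gamma_0$. We may therefore take $R = S \asymp n^{-s/(2s+q)}\log n$ and $k \asymp M \log n$. This gives
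\[ \Dr = O\big(n^{1/2 - 3s/(2s+q)}\log^3 n\big), \]
which vanishes for $s > q/4$. The bound \eqref{eq:old} vanishes only for $s > q/2$.
\end{example}

We now turn to the sup-$t$-statistic. Let $\sigma_j^2 \ge \sigma_{\min}^2 > 0$ be the variances of the oracle scores $m_j(W,\gamma_0) + \alpha_{0j}(W)\eps$. Let $Z$ be a centered Gaussian vector whose covariance is their correlation matrix. Define
\[ \varrho = \sup_{t \in \RR} \bigg| \PP\Big( \max_{j \le p} \sqrt n \, \frac{\thh_j - \theta_{0j}}{\sigma_j} \le t \Big) - \PP\Big(\max_{j \le p} Z_j \le t\Big) \bigg|, \]
and let $\bar\varrho$ be the same distance for the $\tbb_j$. Lemma \ref{lem:gauss} (ii) bounds $\bar\varrho$ for sub-exponential scores.

\begin{corollary}[Gaussian approximation]\label{cor:kolm}
Under the assumptions of Theorem \ref{thm:upper},
\[ \varrho \le \bar\varrho + \PP(\Ev^c) + C \bigg( \frac{\sqrt{L_p}\,(\Ds + \Dr)}{\sigma_{\min}} \bigg)^{1/2}. \]
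\end{corollary}
\begin{proof}
By Markov's inequality, the two maxima differ by more than $x$ with probability at most $\PP(\Ev^c) + C(\Ds+\Dr)/(\sigma_{\min}x)$. By Lemma \ref{lem:gauss} (i), moving $t$ by $x$ costs at most $Cx\sqrt{L_p}$. Optimize over $x$.
\end{proof}

\section{Libraries That Attain the Bound}\label{sec:lower}
The lower bound uses a setting with no other source of bias: a randomized experiment with known representers and no treatment effect.

\begin{example}[A null experiment]\label{ex:null}
Let $X$ be uniform on $[0,1]$, $D \sim \mathrm{Bernoulli}(1/2)$ and $Y \sim \mathcal N(0,\sigma^2)$, all independent. Put $W = (D,X)$, so that $\gamma_0 = 0$. Given $R \le S$, set $\tau = R^2/(2S^2)$. Let $\pi_j$ equal $1$ on $[0,\tau]$, and let it equal the $j$-th Rademacher function, rescaled, on $(\tau,1]$. Define
\[ m_j(w,\gamma) = \pi_j(x)\{\gamma(1,x) - \gamma(0,x)\}, \qquad \ahh_j(w) = \alpha_{0j}(w) = 2(2d-1)\pi_j(x). \]
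Each $\theta_{0j}$ compares a policy with its opposite. Assumptions \ref{ass:m} and \ref{ass:noise} hold with $\bar Q = \bar\alpha = 2$, $\lambda = 1$ and $\slo = \shi = \sigma$. The oracle scores have standard deviation $2\sigma$ and pairwise correlation $\tau$.
\end{example}

Call a library \emph{admissible} if it has at most $e^k$ members, each with RMSE at most $R$ and sup-norm error at most $S$. In this section the penalty is zero.

\begin{theorem}\label{thm:lower}
Let $n,p \ge 1$, $\sigma > 0$, $0 < R \le S$ and $1 \le k \le nR^2/S^2$. In Example \ref{ex:null}:
\begin{enumerate}[(i)]
\item (Least squares) There are an admissible library and a least-squares choice from it for which $T = \thh_j - \tbb_j$ is the same for all $j$, and
\[ \sqrt n \, |\E T| \ge c \, \Dr, \qquad \Var(\sqrt n \, T) \le C R^2. \]
\item (Other rules) There are an admissible library and a different selection rule for which $\sqrt n \, |\E[\thh_j - \theta_{0j}]| \ge cR\sqrt k$ for all $j$.
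\end{enumerate}
Both statements also hold for the ATE, that is, with $\pi_j \equiv 1$.
\end{theorem}
\begin{proof}
Appendix \ref{app:lower} contains the proof. For the first term of $\Dr$, every candidate makes an error of size $S$ on one interval from each of about $k$ pairs. Least squares tends to put the error where fewer treated units were observed, and noise weakens this tendency by the factor $\min\{1,S/\sigma\}$. The rule in (ii) ignores the noise. For the second term, the candidates can fit about $k$ isolated observations.
\end{proof}

Thus the gain over \eqref{eq:old} can be lost in three ways: by changing the selection rule, by letting the noise vanish, or by allowing sup-norm errors as large as the noise. When none of these occurs, we obtain an exact threshold.

\begin{corollary}[Threshold for the Gaussian approximation]\label{cor:sharp}
Consider Example \ref{ex:null} with $\sigma = 1$, along sequences with $R \le S \le 1$, $1 \le k \le nR^2/S^2$ and
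\[ R^2 L_p \le S^2, \qquad R L_p \to 0, \qquad L_p^3 \log^2 n = o(n). \]
Then $\varrho \to 0$ for every sequence of admissible libraries and least-squares choices if and only if
\begin{equation}\label{eq:thr}
\sqrt{L_p}\; S \Big( R\sqrt k + \frac{k}{\sqrt n} \Big) \to 0.
\end{equation}
If the left-hand side diverges, then $\varrho \to 1$ for some such sequence. In particular, for $p = 1$ and $R = S = \sqrt{k/n} \to 0$, condition \eqref{eq:thr} is $k = o(n^{2/3})$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:gauss} (ii) gives $\bar\varrho \to 0$. Sufficiency follows from Corollary \ref{cor:kolm} with $R_\alpha = 0$ and $\PP(\Ev) = 1$.

For necessity, use the libraries of Theorem \ref{thm:lower} (i). Put $M_p = \sqrt{L_p} \max_j Z_j$. We can write $Z_j = \sqrt\tau Z_0' + \sqrt{1-\tau} Z_j'$ with independent standard normal $Z_j'$. Since $\tau L_p \le 1$, Lemma \ref{lem:gauss} (iii) gives $\Var(M_p) \le C$. After multiplication by $\sqrt{L_p}$, the sup-$t$-statistic equals its oracle version plus $b_n + o_P(1)$, where $b_n = \sqrt{nL_p}\,\E T/2$ and $|b_n| \ge c\sqrt{L_p}\Dr$.

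If \eqref{eq:thr} fails, then $|b_n| \ge 2x$ along a subsequence, for some $x>0$. If $\varrho \to 0$, it follows that $\sup_t \PP(t < M_p \le t + x) \to 0$ along it. This contradicts Chebyshev's inequality. If $|b_n| \to \infty$, evaluating both distribution functions at $\E M_p + b_n/2$ gives $\varrho \to 1$.
\end{proof}

\section{Conclusions}
Entropy bounds describe the cost of reusing a sample correctly when nothing is known about the selection rule. For a least-squares fit with a small sup-norm error and approximately log-concave noise, they overstate their leading term by the ratio of the noise level to that error. We have found the correct worst-case order. When both errors of the fit are of order $\sqrt{k/n}$, overfitting is negligible for complexities $k = o(n^{2/3})$, and in general no further. The usual product-rate condition in term (A) is still required.

Three limits of the results suggest further work. First, Theorem \ref{thm:upper} bounds an expectation. For that reason we identify the threshold for the Kolmogorov distance but not its exact rate, and separate regressions for many outcomes can only be handled by adding up their bounds. Second, we require a global minimizer, and we treat discrete outcomes only after randomization. Third, the lower bound concerns the DML estimator itself, so it leaves room for bias corrections.

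\begin{appendices}
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:stab}}\label{app:stab}

\paragraph{Reduction to log-concave errors} Let $f_i$ be the density of $\eps_i$, and let $\varphi_i$ be its log-concave comparison density. Since $f_i \ge \varphi_i/\lambda$, we can generate the errors independently as follows. With probability $1/\lambda$, draw $\eps_i$ from $\varphi_i$ and set $V_i = *$. Otherwise, draw it from the density proportional to $f_i - \varphi_i/\lambda$ and set $V_i = \eps_i$. Given $V = (V_1,\ldots,V_n)$, the errors are independent, and each is either constant or log-concave.

Fix $i$ and condition on $V_{-i} = (V_{i'})_{i' \ne i}$. The error $\eps_i$ still has density $f_i$. Until the last step, we rescale the criterion so that $\Var(\eps_i) = 1$, and we write $g_\ell$ for the rescaled $g_{\ell i}$. Then $|g_\ell| \le a$, and $f_i \ge a$ on $[-2a,2a]$ by Lemma \ref{lem:noise}.

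Let $\Lambda_\ell$ be the criterion of candidate $\ell$ without observation $i$. For $y \in \RR$, define the conditional probabilities
\begin{align*}
h_\ell(y) &= \PP\big(\ell \text{ is the smallest minimizer of } \ell' \mapsto \Lambda_{\ell'} + (y - g_{\ell'})^2\big), \\
q_\ell(y) &= \PP\big(\ell \text{ is the smallest minimizer of } \ell' \mapsto \Lambda_{\ell'} - 2y g_{\ell'}\big).
\end{align*}
Both $h(y)$ and $q(y)$ are probability vectors. The conditional law of $J$ is $\bar h = \E h(\eps_i)$, and that of $J_{-i}$ is $q(0)$.

In both definitions, the difference between the criteria of two candidates is affine in $y$ and the other errors. Each event is therefore an intersection of open and closed half-spaces. By Lemma \ref{lem:prekopa}, all $h_\ell$ and $q_\ell$ are log-concave. Moreover,
\[ (y + g_\ell - g_{\ell'})^2 = -2yg_{\ell'} + (g_{\ell'} - g_\ell)^2 + y^2 + 2yg_\ell. \]
The last two terms do not depend on $\ell'$, and $(g_{\ell'} - g_\ell)^2$ is nonnegative and vanishes at $\ell' = \ell$. Hence
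\begin{equation}\label{eq:dom}
q_\ell(y) \le h_\ell(y + g_\ell) \quad \text{for all } y.
\end{equation}
Put
\[ \mu_\ell = \E\sqrt{h_\ell(\eps_i)}, \quad v_\ell = \Var\sqrt{h_\ell(\eps_i)}, \quad v = \sum_\ell v_\ell, \quad w = \sum_\ell |g_\ell| \sqrt{v_\ell \bar h_\ell}. \]
We will show that
\begin{equation}\label{eq:one}
\Vert \bar h - q(0) \Vert_1 \le C(v + w).
\end{equation}

Let $U$ have the symmetric triangular density $\psi$ on $[-a,a]$. This density is bounded by $1/a$ and is $a^{-2}$-Lipschitz. For $|g| \le a$ we have $\psi(\cdot - g) \le f_i/a^2$, and so
\begin{equation}\label{eq:hell}
\E\big(\sqrt{h_\ell(U+g)} - \mu_\ell\big)^2 \le v_\ell/a^2.
\end{equation}
A bounded log-concave function $F$ satisfies $F(0) \ge \sqrt{F(U)F(-U)}$. By the symmetry of $U$, for every constant $\mu$,
\begin{equation}\label{eq:sym}
\E F(U) - F(0) \le \tfrac12 \E\big(\sqrt{F(U)} - \sqrt{F(-U)}\big)^2 \le 2\,\E\big(\sqrt{F(U)} - \mu\big)^2.
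\end{equation}
Such one-sided bounds are enough, because $\Vert x - x' \Vert_1 = 2\sum_\ell (x_\ell - x_\ell')_+$ for probability vectors.

\paragraph{From $\bar h$ to $\E h(U)$} Lemma \ref{lem:center} gives $\Vert \bar h - h(0) \Vert_1 \le Cv$. Inequalities \eqref{eq:hell} and \eqref{eq:sym} give $\Vert \E h(U) - h(0) \Vert_1 \le Cv$.

\paragraph{From $\E h(U)$ to $\E q(U)$} Since $\psi(\cdot - g_\ell) - \psi$ integrates to zero and is supported on $[-2a,2a]$,
\begin{align*}
|\E h_\ell(U + g_\ell) - \E h_\ell(U)| &= \Big| \int (h_\ell(y) - \mu_\ell^2)\{\psi(y - g_\ell) - \psi(y)\}\,dy \Big| \\
&\le a^{-3}|g_\ell| \, \E|h_\ell(\eps_i) - \mu_\ell^2| \le 2a^{-3}|g_\ell|\sqrt{v_\ell \bar h_\ell}.
\end{align*}
The last step uses Cauchy--Schwarz and $\mu_\ell^2 \le \bar h_\ell$. Let $d_\ell = \E[h_\ell(U+g_\ell) - q_\ell(U)]$, which is nonnegative by \eqref{eq:dom}. Both $\E q(U)$ and $\E h(U)$ sum to one, so
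\[ \sum_\ell d_\ell = \sum_\ell \{\E h_\ell(U+g_\ell) - \E h_\ell(U)\} \le Cw. \]
The triangle inequality now gives $\Vert \E h(U) - \E q(U) \Vert_1 \le Cw$.

\paragraph{From $\E q(U)$ to $q(0)$} By \eqref{eq:dom}, \eqref{eq:hell} and $(\sqrt x - \sqrt{x'})^2 \le |x - x'|$,
\[ \E\big(\sqrt{q_\ell(U)} - \mu_\ell\big)^2 \le 2d_\ell + 2v_\ell/a^2. \]
Applying \eqref{eq:sym} to $q_\ell$ yields $\Vert \E q(U) - q(0) \Vert_1 \le C(v+w)$. This proves \eqref{eq:one}.

\paragraph{Sum over observations} Write $v^{(i)}$ and $w^{(i)}$ for the quantities above, which are functions of $V_{-i}$. Let $\E_\varphi$ denote integration of $y$ against $\varphi_i$. A variance is the least mean squared deviation from a constant, and $f_i \le \lambda \varphi_i$. Therefore
\[ v^{(i)} \le \lambda \, \E_\varphi \sum_\ell \Big(\sqrt{h_\ell(y)} - \sqrt{\E_\varphi h_\ell}\Big)^2 \le \lambda \, \E_\varphi \mathrm{KL}\big(h(y) \,\Vert\, \E_\varphi h\big), \]
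since the Kullback--Leibler divergence dominates the squared Hellinger distance. The last expectation is the mutual information between $\eps_i$ and $J$, given the value of $V_{-i}$ and given $V_i = *$. The event $V_i = *$ has probability $1/\lambda$ and is independent of $V_{-i}$. Thus $\E v^{(i)} \le \lambda^2 I(\eps_i;J \mid V)$. The errors are independent given $V$, so
\[ \sum_i \E v^{(i)} \le \lambda^2 I(\eps_1,\ldots,\eps_n; J \mid V) \le \lambda^2 \log r. \]
Return to the original scale. Since $\E \bar h_\ell = \PP(J = \ell)$, Cauchy--Schwarz gives
\[ \sum_i \E w^{(i)} \le \frac{1}{\slo} \Big(\sum_i \E v^{(i)}\Big)^{1/2} \Big(\sum_i \E g_{Ji}^2\Big)^{1/2}. \]
Finally, average \eqref{eq:one} over $V_{-i}$, use the convexity of total variation, and sum over $i$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Put $\hat g = \ghh - \gamma_0$ and $\hat a_j = \ahh_j - \alpha_{0j}$. For $g \in \Gamma$, define
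\[ t_j(w,g) = m_j(w,g) - \alpha_{0j}(w)g(w), \qquad T_j(g) = \En[t_j(W,g)]. \]
The function $t_j(\cdot,g)$ is centered and linear in $g$. With $Q = \bar Q + \bar\alpha$, its $L^2$ norm and its sup norm are at most $Q$ times those of $g$. We have
\[ \thh_j - \tbb_j = T_j(\hat g) + B_j - C_j, \qquad B_j = \En[\hat a_j(W) \eps], \quad C_j = \En[\hat a_j(W) \hat g(W)]. \]

Assign each member of $\G_0$ to the first center within distance $\eta$ of it, and discard unused centers. This partitions $\G_0$ into $r \le e^k$ pieces, with centers $\gamma_0 + g_1, \ldots, \gamma_0 + g_r$. On $\Ev$, let $\hat\ell$ be the index of the piece that contains $\ghh$. Then $|T_j(\hat g) - T_j(g_{\hat\ell})| \le Q\eta \le QS/n^3$. Lemma \ref{lem:max} (iii) and $S^2k \le nR^2$ give
\begin{equation}\label{eq:norms}
\E \max_\ell \En[g_\ell^2] \le 3R^2, \qquad \E \max_{j,\ell} \En[t_j(W,g_\ell)^2] \le \nu := Q^2\Big(3R^2 + \frac{S^2L_p}{n}\Big).
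\end{equation}

\paragraph{Bounds on $B_j$ and $C_j$} Given $W_1,\ldots,W_n$, the $\hat a_j$ are fixed. By Lemma \ref{lem:noise}, the errors are then independent, centered and sub-exponential with scale $C\shi$. So, when $\max_j \En[\hat a_j^2] \le R_\alpha^2$, the conditional moment generating function of $nB_j$ at $x$ is at most $\exp(Cx^2 n \shi^2 R_\alpha^2)$ for $|x| \le c/\shi$. The usual exponential bound for a maximum gives
\[ \E\big[\max_j |B_j| \one_\Ev\big] \le C\shi\big(R_\alpha\sqrt{L_p/n} + L_p/n\big). \]
By Cauchy--Schwarz, \eqref{eq:norms} and $\eta \le R$, we also have $\E[\max_j |C_j| \one_\Ev] \le CRR_\alpha$.

It remains to bound $T_j(g_{\hat\ell})$. If $S > a\slo$, then $\min\{1,S/\slo\} \ge a$, and Lemma \ref{lem:max} (ii), applied to the $pr$ functions $t_j(\cdot,g_\ell)$, finishes the proof. From now on, suppose that $S \le a\slo$. Let $\pen_\ell$ be the infimum of the penalty over piece $\ell$. Define $J$ and $J_{-i}$ as in Proposition \ref{prop:stab}, with $g_{\ell i} = g_\ell(W_i)$.

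\paragraph{Bound on $T_j(g_J)$} Let $\delta_i$ be the total variation distance between $J$ and $J_{-i}$ given $W_1,\ldots,W_n$. Proposition \ref{prop:stab}, Jensen's inequality and \eqref{eq:norms} give
\begin{equation}\label{eq:delta}
\frac1n \sum_i \E\delta_i \le C\Big(\frac kn + \frac{R}{\slo}\sqrt{\frac kn}\Big).
\end{equation}
Let $z_{i\ell} \in \RR^{2p}$ list the numbers $\pm t_j(W_i,g_\ell)$, and put $x_\ell = n^{-1}\sum_i z_{i\ell}$. For $0 < \beta \le n/(QS)$, let $\omega(x)$ be the probability vector with entries proportional to $e^{\beta x_u}$, $u \le 2p$. Its entropy is at most $L_p$, so
\[ \max_j |T_j(g_\ell)| \le \langle \omega(x_\ell), x_\ell \rangle + L_p/\beta. \]
For $\Vert z \Vert_\infty \le QS$ and $s \in [0,1]$, the derivative of $\langle \omega(x - sz/n), z \rangle$ in $s$ is $-\beta/n$ times the variance of the entries of $z$ under $\omega(x - sz/n)$. Also, $\omega(x - sz/n) \le e^2\omega(x)$ entrywise. Hence
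\[ \langle \omega(x), z \rangle \le \langle \omega(x - z/n), z \rangle + \frac{e^2\beta}{n} \sum_u \omega_u(x) z_u^2. \]
Define $\Psi_i(\ell) = \langle \omega(x_\ell - z_{i\ell}/n), z_{i\ell} \rangle$. Take $x = x_J$ and $z = z_{iJ}$, average over $i$, and use \eqref{eq:norms}. We get
\[ \E \max_j |T_j(g_J)| \le \frac1n \sum_i \E\Psi_i(J) + \frac{e^2\beta\nu}{n} + \frac{L_p}{\beta}. \]
The index $J_{-i}$ and the vectors $x_\ell - z_{i\ell}/n$ do not involve observation $i$, and each $z_{i\ell}$ is centered. So $\E\Psi_i(J_{-i}) = 0$. The function $\ell \mapsto \Psi_i(\ell)$ is determined by $W_1,\ldots,W_n$ and is bounded by $QS$. Therefore $\E\Psi_i(J) \le 2QS\,\E\delta_i$. With \eqref{eq:delta} and $\beta = \min\{n/(QS), \sqrt{nL_p/\nu}\}$, we conclude that
\begin{equation}\label{eq:TJ}
\E \max_j |T_j(g_J)| \le C\bigg( \frac{SR}{\slo}\sqrt{\frac kn} + R\sqrt{\frac{L_p}{n}} + \frac{S(k + L_p)}{n} \bigg).
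\end{equation}

\paragraph{From $J$ to $\hat\ell$} Put $\zeta = 4\eta\sum_i(|\eps_i| + S)$, so that $\E\zeta \le 8n\eta\shi = 8S\slo/n^2$. The sum of squares of any member of a piece is within $\zeta/2$ of that of its center. On $\Ev$, comparing $\ghh$ with the members of piece $J$ in \eqref{eq:ls} shows that the criterion of $\hat\ell$ exceeds that of $J$ by at most $\zeta$.

Fix $i$ and hold all data except $\eps_i$ fixed. Let $\Lambda_\ell$ be the criterion without observation $i$, and let $G(y)$ be the value of $g_J(W_i)$ when $\eps_i = y$. Then $2G(y)$ is a subgradient of the convex function
\[ F(y) = \max_\ell \{2yg_\ell(W_i) - g_\ell(W_i)^2 - \Lambda_\ell\}. \]
In particular, $G$ is nondecreasing, with values in $[-S,S]$. On $\Ev$, the near-optimality of $\hat\ell$ gives $F(\eps_i + s) \ge F(\eps_i) - \zeta + 2s\,g_{\hat\ell}(W_i)$ for every real $s$. Using both signs of $s$, we find that for $s > 0$,
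\[ |g_{\hat\ell}(W_i) - g_J(W_i)| \le G(\eps_i + s) - G(\eps_i - s) + \zeta/(2s). \]
The integral of $G(y+s) - G(y-s)$ over $y$ is at most $4sS$, and the density of $\eps_i$ is at most $C/\slo$. Choosing $s = \slo/n$ gives
\begin{equation}\label{eq:close}
\E\big[ \one_\Ev \, \En|g_{\hat\ell} - g_J| \big] \le CS/n.
\end{equation}

For $g = g_\ell - g_{\ell'}$, consider $\xi = \pm t_j(\cdot,g) - g^2/S$. Then $|\xi| \le 2(Q+2)S$, $\E\xi = -\Vert g \Vert_{P,2}^2/S$ and $\E\xi^2 \le (Q+2)^2\Vert g \Vert_{P,2}^2$. Lemma \ref{lem:max} (i), with $x = 1/((Q+2)^2S)$, gives
\[ \E \max_{j,\ell,\ell'} \Big\{ |T_j(g_\ell - g_{\ell'})| - \En[(g_\ell - g_{\ell'})^2]/S \Big\} \le CS(k + L_p)/n. \]
The maximum is nonnegative, as $\ell = \ell'$ is allowed, and $(g_\ell - g_{\ell'})^2/S \le 2|g_\ell - g_{\ell'}|$. With \eqref{eq:close}, this shows that
\[ \E\big[\one_\Ev \max_j |T_j(g_{\hat\ell}) - T_j(g_J)|\big] \le CS(k + L_p)/n. \]
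Add this to \eqref{eq:TJ} and to the bounds on $B_j$ and $C_j$, and multiply by $\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $K = \lfloor k \rfloor$, so that $K \ge k/2$ and $2^K \le e^k$. All candidates have the form
\[ \gamma_H(d,x) = S d \, \one\{x \in H\}, \qquad H \subset [0,\tau]. \]
Their sup norm is at most $S$, and their RMSE is at most $S\sqrt{\tau/2} \le R$. Since $\pi_j = 1$ on $[0,\tau]$, the selected set $\hat H$ gives, for every $j$ and also for the ATE,
\begin{equation}\label{eq:T}
nT = n(\thh_j - \tbb_j) = -S \sum_{i : X_i \in \hat H} (2D_i - 1).
\end{equation}
Adding an interval to $H$ changes the sum of squares by $S^2N - 2S\Sigma$. Here $N$ is the number of treated units in the interval, and $\Sigma$ is the sum of their outcomes.

\paragraph{The first library} Divide $[0,\tau]$ into $K$ pairs of intervals, each interval of length $\mu = \tau/(2K)$. Note that $n\mu = nR^2/(4S^2K) \ge 1/4$. The library consists of the $2^K$ sets $H$ that contain exactly one interval of each pair. Least squares decides each pair separately, and we break ties toward the first interval.

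Fix a pair. Let $N_1,N_2$ be its treated counts and $N_1',N_2'$ its control counts, and put $N = N_1+N_2$. Let $\xi = 1$ if the first interval is chosen, and $\xi = -1$ otherwise. The pair contributes
\[ -\tfrac S2 (N_1 + N_2 - N_1' - N_2') - \tfrac S2 \xi \{(N_1 - N_2) - (N_1' - N_2')\} \]
to \eqref{eq:T}. The first term is centered. The difference $N_1' - N_2'$ is centered given $(N_1,N_2,\xi)$. When $N \ge 1$,
\[ \E[\xi \mid W_1,\ldots,W_n] = 1 - 2\Phi\Big(\frac{S(N_1-N_2)}{2\sigma\sqrt N}\Big). \]
Consequently,
\[ \E[nT] = \frac{KS}{2}\, \E\bigg[ \one\{N \ge 1\}\,|N_1 - N_2| \Big\{ 2\Phi\Big(\frac{S|N_1-N_2|}{2\sigma\sqrt N}\Big) - 1 \Big\} \bigg]. \]
Given $N$, the difference $N_1 - N_2$ is a sum of $N$ independent signs. By the Paley--Zygmund inequality, $|N_1 - N_2| \ge \sqrt N/2$ with probability at least $3/16$. Since $N \sim \mathrm{Bin}(n,\mu)$, H\"older's inequality gives $\E\sqrt N \ge (\E N)^{3/2}/(\E N^2)^{1/2} \ge \sqrt{n\mu/5}$. Thus
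\[ \E[nT] \ge cKS\sqrt{n\mu}\,\{2\Phi(S/(4\sigma)) - 1\} \ge c\min\{1,S/\sigma\}\,R\sqrt{nk}. \]
For part (ii), choose instead the interval with fewer treated units in each pair. The same calculation applies with the factor in braces replaced by $1$, and $\E\tbb_j = \theta_{0j}$.

\paragraph{The second library} The first library suffices unless $Sk/\sqrt n$ is the larger term in $\Dr$. Since $Sk/\sqrt n \le R\sqrt k$, that can happen only if $S < \sigma$, which we now assume. Take $K$ disjoint intervals of length $1/(8n)$ in $[0,\tau]$. They fit because $K/n \le R^2/S^2$. The library consists of all $2^K$ unions of these intervals, and ties are broken toward exclusion.

Consider an interval with $N$ treated and $N'$ control units. Given the regressors, it is included with probability
\[ \chi(N) = \one\{N \ge 1\}\{1 - \Phi(S\sqrt N/(2\sigma))\}. \]
We have $\chi(1) \ge 0.3$ and $\chi(N) \le N/2$. Also, $\PP(N = 1) \ge 15/256$ and $\E[NN'] \le 1/256$. By \eqref{eq:T},
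\[ -\E[nT] = KS\,\E[(N - N')\chi(N)] \ge KS\,\frac{4.5 - 0.5}{256} \ge \frac{Sk}{128}. \]
One of the two libraries therefore has $\sqrt n|\E T| \ge c\Dr$.

\paragraph{Variance} In both cases, $nT$ is a function of the observations with $X_i \in [0,\tau]$. Their number is $\mathrm{Bin}(n,\tau)$. Suppose first that it is instead $\mathrm{Poi}(n\tau)$. The contributions to \eqref{eq:T} of different pairs, or of different intervals in the second library, are then independent. On an interval of length $x$, the sum of the $2D_i - 1$ has second moment $nx$. So the variance of $nT$ in this model is at most $S^2n\tau \le nR^2$.

For $\tau \le 1/2$, Stirling's formula gives
\[ \frac{\PP(\mathrm{Bin}(n,\tau) = s)}{\PP(\mathrm{Poi}(n\tau) = s)} = \frac{\PP(\mathrm{Poi}(n - n\tau) = n - s)}{\PP(\mathrm{Poi}(n) = n)} \le C \quad \text{for all } s. \]
In the original model, the mean squared deviation of $nT$ from its Poisson mean is therefore at most $CnR^2$. This bounds its variance. \qed

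\section{Auxiliary Results}

\begin{lemma}[Log-concave marginals, \citealp{prekopa}]\label{lem:prekopa}
If $F : \RR \times \RR^d \to [0,\infty)$ is log-concave, then so is $y \mapsto \int F(y,x)\,dx$. In particular, $y \mapsto \PP((y,\xi) \in A)$ is log-concave when $A$ is convex and $\xi$ has a log-concave density.
\end{lemma}

\begin{lemma}[Properties of the noise]\label{lem:noise}
Let $\eps$ have mean $0$, variance $1$ and a $\lambda$-log-concave density $f$. There are $a \in (0,1]$ and $C$, depending only on $\lambda$, such that $f \le C$, $\E e^{|\eps|/C} \le 2$, and $f \ge a$ on $[-2a,2a]$.
\end{lemma}
\begin{proof}
Let the comparison density $\varphi$ have mean $\mu$ and variance $s^2$. Then $\mu^2 + s^2 \le \lambda$ and $1 \le \E(\eps - \mu)^2 \le \lambda s^2$. A log-concave density is bounded by $1/s$, and it puts mass at most $e^{1-t}$ outside $[\mu - ts,\mu + ts]$ \citep[Section 5]{lv}. This gives the exponential moment, and also $f \le b := \lambda^{3/2}$.

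The bound on $f$ implies $\E\eps_+ = \E|\eps|/2 \ge 1/(8b)$. Values below $1/(32b)$ contribute at most $1/(32b)$ to $\E\eps_+$, and so do values above $32b$. Hence $f \ge c$ at some point of $[1/(32b),32b]$. The same holds on the negative side. Between these two points, the log-concavity of $\varphi$ gives $f \ge c/\lambda^2$.
\end{proof}

\begin{lemma}[A second-order Jensen inequality]\label{lem:center}
For $\eps$ as in Lemma \ref{lem:noise} and any log-concave $h : \RR \to [0,1]$,
\[ \E h(\eps) - h(0) \le C\, \Var\sqrt{h(\eps)}. \]
\end{lemma}
\begin{proof}
We may assume that $\E\sqrt{h(\eps)} > 0$. Put $u = \sqrt h/\E\sqrt{h(\eps)}$ and $v = \Var\, u(\eps)$. We must show that $1 + v - u(0)^2 \le Cv$. This is immediate if $v > a^2/8$, so suppose that $v \le a^2/8$.

Each of the intervals $(-2a,-3a/2)$, $(-a/2,0)$, $(0,a/2)$ and $(3a/2,2a)$ has probability at least $a^2/2$. Each therefore contains a point at which $|u - 1| \le \sqrt{2v}/a \le 1/2$. It follows that the concave function $\log u$ is finite near $0$ and has a supergradient $b$ there. This $b$ lies between the slope through the two positive points and the slope through the two negative points. Hence $|b| \le C\sqrt v$.

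Let $A = \{u(\eps) \ge 1/2\}$, so that $\PP(A^c) \le 4v \le 1/2$. We have $\log x \ge (x-1) - (x-1)^2$ for $x \ge 1/2$, and $\E[(u(\eps)-1)\one_A] = \E[(1-u(\eps))\one_{A^c}] \ge 0$. Thus
\[ -v \le \E[\one_A \log u(\eps)] \le \PP(A)\log u(0) + b\,\E[\eps\one_A]. \]
Since $\eps$ is centered, $|\E[\eps\one_A]| = |\E[\eps\one_{A^c}]| \le 2\sqrt v$. Therefore $\log u(0) \ge -Cv$, and $u(0)^2 \ge 1 + 2\log u(0) \ge 1 - Cv$.
\end{proof}

\begin{lemma}[Standard maximal inequalities]\label{lem:max}
Let $\xi_1,\ldots,\xi_M$ be functions of $W$ that are bounded by $b$ in absolute value.
\begin{enumerate}[(i)]
\item For $0 < x \le 1/b$, $\ \E\max_u \{\En\xi_u - \E\xi_u - x\E\xi_u^2\} \le (\log M)/(nx)$.
\item If $\E\xi_u^2 \le s^2$ for all $u$, then $\E\max_u |\En\xi_u - \E\xi_u| \le 2s\sqrt{\log(2M)/n} + b\log(2M)/n$.
\item If $\xi_u \ge 0$ for all $u$, then $\E\max_u \En\xi_u \le 2\max_u \E\xi_u + b(\log M)/n$.
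\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^y \le 1 + y + y^2$ for $|y| \le 1$, we have $\E e^{x\xi_u} \le \exp(x\E\xi_u + x^2\E\xi_u^2)$. Part (i) follows from Jensen's inequality, after bounding the maximum of the exponentials by their sum. For (ii), apply (i) to $\pm\xi_u$ and optimize over $x$. For (iii), take $x = 1/b$.
\end{proof}

\begin{lemma}[Gaussian maxima]\label{lem:gauss}
Let $Z \in \RR^p$ be centered Gaussian with unit variances. The following hold with an absolute constant $C$.
\begin{enumerate}[(i)]
\item \citep[Theorem 3]{cck} For $x > 0$, $\ \sup_t \PP(t \le \max_j Z_j \le t + x) \le Cx\sqrt{L_p}$.
\item \citep[Corollary 2]{cckk} Let $\xi_1,\ldots,\xi_n \in \RR^p$ be i.i.d.\ and centered, with the covariance of $Z$ and with $\E e^{|\xi_{ij}|/b} \le 2$ for some $b \ge 1$. Then, for every rectangle $A$,
\[ \Big| \PP\Big(n^{-1/2}\sum_i \xi_i \in A\Big) - \PP(Z \in A) \Big| \le \frac{C b \log(en) L_p^{3/2}}{\sqrt n}. \]
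\item \citep[see, e.g.,][]{bt} If the $Z_j$ are independent, then $\Var(\max_j Z_j) \le C/L_p$.
\end{enumerate}
\end{lemma}
\end{appendices}
\end{document}
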